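# Pseudo Mixed Model Prediction with Arbitrary Group Sizes: Sharp Consistency Conditions and the Maximum Risk

Claude

*Autonomous unpublished manuscript*

Pseudo mixed model prediction estimates a regression mean with many categorical predictors by treating the fixed effect of each combination of categories as if it were random. Its existing theory requires bounded coefficients and a smallest group whose size tends to infinity. We replace the condition on the group sizes by a much weaker one, which allows singletons and is shown to be sharp. For the resulting predictor we give a finite-sample risk bound that holds for all coefficients and all group sizes, and a necessary and sufficient condition for uniform $L^2$ consistency. We then find the maximum risk, including its leading constant, even when the number of groups is proportional to the sample size. Among designs with large power-law group sizes, Zipf's law is the exact boundary for asymptotic minimaxity. The errors need only have a finite variance.

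*Key Words.* categorical predictors, maximum risk, pseudo EBLUP, pseudo MLE, unbalanced design

## 1 Introduction

Mixed model prediction (MMP; e.g., Jiang and Nguyen 2021, sec. 2.3) is often applied to effects that were not sampled from any population. Sun, Zhang and Jiang (2024; hereafter SZJ) use it in this way for regression with many categorical predictors and their interactions. They sort the $N$ observations into $K$ groups with identical categories and fit a random-intercept model, although the true group effects are constants. Their Theorem 1 gives the limits of the pseudo maximum likelihood estimators (MLEs). Their Theorem 2 gives $L^2$ consistency of the pseudo empirical best linear unbiased predictors (EBLUPs).

Both theorems require the smallest group size, $n_*$, to diverge. However, crossing many factors produces small groups. The bone marrow data of SZJ have $N=166$ and $K=130$, so at least 94 of the groups are singletons.

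Related work does not cover this situation. Lyu and Welsh (2021) and Chang, Huang and Ing (2021) study likelihood estimators when the effects are truly random and all groups grow. Dicker and Erdogdu (2016) allow fixed coefficients, but with a random Gaussian design. For normal means with known unequal variances, the predictor is essentially the empirical Bayes rule of Efron and Morris (1973). That rule is in general not minimax (e.g., Tan 2015), and conditions for minimaxity of related rules were given by Casella (1980) and Shinozaki and Chang (1993). Wahba (1985) showed for splines that likelihood tuning can be inefficient when the signal is fixed. Xie, Kou and Brown (2012), Kou and Yang (2015) and Kwon (2023) obtain optimality for fixed effects by replacing the likelihood with an unbiased risk estimate. To our knowledge, neither the order nor the leading constant of the maximum risk of the likelihood-based EBLUP has been determined for general unbalanced designs.

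The purpose of this paper is to determine both, and to sharpen the two theorems of SZJ.

1. SZJ keep the estimated variance ratio above a constant $h_N\to0$, and need *every* group size to be much larger than $1/h_N$. We show that it suffices for *most* group sizes to be much larger than $\log(1/h_N)$. We give the exact threshold, also for $h_N=0$ (Theorem 1).
2. Under the covariate condition of SZJ, the averaged squared error tends to zero, uniformly over all coefficients, if and only if $K/N\to0$. We give the exact rate (Theorem 2).
3. To first order, the maximum risk is an explicit function of the group sizes and one eigenvalue (Theorem 3). This result allows bounded group sizes.

Section 2 defines the estimators, and Section 3 gives an example. The theorems are stated in Section 4. Section 5 provides a measure of uncertainty, and Section 6 contains some discussion. All proofs are in the supplementary material.

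## 2 The pseudo MMP estimators

Let the groups be $\mathcal G_1,\dots,\mathcal G_K$, with sizes $n_k\ge1$. The true model is
$$y=\theta+\epsilon,\qquad \theta=X\beta+Z\alpha. \tag{1}$$
Here $X=(1_N\ X_1)$ has rank $p+1$, the rows of $X_1$ are the continuous predictors $x_i'$, $\beta=(b_0,b')'$, and $Z={\rm diag}(1_{n_k},1\le k\le K)$. The vector $\alpha$ is nonrandom. The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$. Limits are taken as $N\to\infty$ with the error distribution fixed; everything else may depend on $N$.

The working model is $y\sim N(X\beta,RH)$ with $H=I_N+hZZ'$. Given a constant $h_N\ge0$, the pseudo MLE $(\hat\beta,\hat R,\hat h)$ is any measurable global maximizer of the working likelihood subject to $h\ge h_N$. The choice $h_N=0$ gives the ordinary MLE. SZJ impose the floor $h_N$ within a few alternating steps on the likelihood equations, whereas we study the maximizer itself. For $i\in\mathcal G_k$, the pseudo EBLUP is
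$$\hat\theta_i=\hat b_0+x_i'\hat b+\hat\alpha_k,\qquad \hat\alpha_k=\frac{\hat hn_k}{1+\hat hn_k}(\bar y_k-\hat b_0-\bar x_k'\hat b), \tag{2}$$
where bars with subscript $k$ denote group means.

Let $P_X$ and $P$ be the orthogonal projections onto the column spaces of $X$ and $(X\ Z)$. Put $r={\rm rank}(X\ Z)$ and $d=N-K$, so that $K\le r\le K+p$. We assume throughout that $p+1<r<N$. If $y=Py$, we set $\hat h=\infty$ and define the estimators by their limits as $h\to\infty$.

The averaged squared error and the maximum risk are
$${\rm ASE}=N^{-1}|\hat\theta-\theta|^2,\qquad \mathcal R=\sup_{\beta\in\mathbb R^{p+1},\,\alpha\in\mathbb R^K}{\rm E}|\hat\theta-\theta|^2 .$$
An unrestricted $\alpha$ corresponds to a model with all interactions. Our upper bounds apply equally to its submodels. For comparison, the least squares estimator $Py$ has constant risk $\sigma^2r$, and it is minimax under normal errors.

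Let $\lambda$ be the smallest positive eigenvalue of $Z'(I_N-P_X)Z$. With $\log_+x=\max(\log x,0)$, define
$$\ell(h)=\sum_{k=1}^K\log(1+hn_k),\quad \Gamma(h)=\sum_{k=1}^K\frac{hn_k}{1+hn_k},\quad \Delta=\sum_{k=1}^K\log_+\frac{h_N+1/\lambda}{h_N+1/n_k}. \tag{3}$$
When $h_N=0$ we have $\Delta=\sum_k\log_+(n_k/\lambda)$, so $\Delta$ measures the imbalance of the design.

## 3 An example

Let $p=0$ and $h_N=0$, and let $K$ be a multiple of four. Half of the groups have size $\nu\to\infty$, and the others have size $\lceil\log\nu\rceil$. Fix $a\in(0,\sigma)$. Put $\alpha_k=0$ on the large groups and $\alpha_k=\pm a$, in equal numbers, on the small ones.

The effects are bounded, their variance is $a^2/2$, and $n_*\to\infty$. The theory of SZJ therefore yields a regularized estimator of $h$ that converges to $a^2/(2\sigma^2)$.

The global maximizer behaves differently. Here $\lambda=\lceil\log\nu\rceil$, and $Z\alpha$ is an eigenvector of $ZZ'$ with eigenvalue $\lambda$, orthogonal to $1_N$. Also, $|Z\alpha|^2/\Delta\to a^2$. Lemma 3 of the supplement then gives
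$$\hat h\xrightarrow{\rm P}0,\qquad |\hat\theta-\theta|^2\ge\{a^2/2+o_{\rm P}(1)\}K\log\nu .$$
Thus the MLE misses the variation among the groups, and the EBLUP is worse than least squares by an unbounded factor. The cause is the term $\ell(h)$ in the likelihood, through which the large groups penalize every appreciable value of $h$. The results below quantify this effect.

## 4 Asymptotic theory

### 4.1 Convergence of pseudo MLEs

In terms of (1), the conditions of SZJ are as follows.

*A1.* The $\alpha_k$ are uniformly bounded. (SZJ also bound $\beta$, which we do not need.)

*A2.* The dimension $p$ is fixed, the entries of $X_1$ are bounded, and $\liminf\lambda_{\min}(S/N)>0$, where $S=\sum_k\sum_{i\in\mathcal G_k}(x_i-\bar x_k)(x_i-\bar x_k)'$. This condition is void if $p=0$.

*A3.* $h_N\to0$ and $h_Nn_*\to\infty$.

We replace *A3* by the following condition.

*A3′.* $h_N\to0$ and
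$$\frac1K\sum_{k=1}^K\min\Big(1,\frac L{n_k}\Big)\to0,\qquad\text{where } L=1+\frac1K\sum_{k=1}^K\log\frac{1+n_k}{1+h_Nn_k}.$$

Write $\bar\alpha=K^{-1}\sum_k\alpha_k$ and $G_K=K^{-1}\sum_k(\alpha_k-\bar\alpha)^2$.

**Theorem 1.** (a) Under *A1*, *A2* and *A3′*, we have (i) $\hat b_0=b_0+\bar\alpha+o_{\rm P}(1)$; (ii) $\hat b=b+o_{\rm P}(1)$; (iii) $\hat R=\sigma^2+o_{\rm P}(1)$; and (iv) $\hat h=G_K/\sigma^2+o_{\rm P}(1)$.

(b) Under *A2* and $K/N\to0$ alone, for any $h_N\ge0$,
$$\sup_{\beta,\alpha}{\rm E}|\hat b-b|^2=O\Big(\frac{K+\Delta}N\Big)=o(1),\qquad \sup_{\beta,\alpha}{\rm E}|\hat R-\sigma^2|\to0 .$$

(c) Suppose that *A2* holds, $h_N\to0$ and $L\to\infty$, but *A3′* fails. Then, along a subsequence, there are effects satisfying *A1* for which $G_K$ is bounded away from zero and $\hat h\to0$ in probability.

Since $L\le1+\log(1/h_N)$ for $0<h_N\le1$, *A3* implies *A3′*. Part (a) thus gives all four conclusions of SZJ under a weaker condition. Moreover, (iv) concerns the global maximizer rather than some root, and it needs no lower bound on $G_K$.

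If $h_N=K^{-1}\sum_kn_k^{-1}$, then *A3′* holds as soon as the harmonic mean of the group sizes diverges. If $h_N=0$, it says that most groups are much larger than the average of the logarithms of the group sizes. By (c), *A3′* is necessary and sufficient whenever $h_N\to0$ and $L\to\infty$. This includes every design with $n_*\to\infty$.

### 4.2 Consistency and $L^2$ convergence of pseudo EBLUPs

The function
$$g(u)=N\log\frac{d+u}N-K\log\frac uK,\qquad u\ge K, \tag{4}$$
increases from $0$ to $\infty$. Let $\omega$ be the solution of $g(\omega)=\Delta$.

**Theorem 2.** (a) For every design and every $h_N\ge0$,
$$\sigma^2r\ \le\ \mathcal R\ \le\ \sigma^2\left(\sqrt r+\sqrt{\frac{\omega}{1+h_N\lambda}}\right)^2 .$$

(b) We have $\mathcal R/N\to0$ if and only if $(r+\Delta)/N\to0$. In that case $\mathcal R\asymp\sigma^2(r+\Delta)$, and $\mathcal R\sim\sigma^2\Delta$ if also $\Delta/r\to\infty$. Under *A2*, the condition is equivalent to $K/N\to0$.

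(c) Under *A1*, *A2* and $K/N\to0$, there is a constant $C$ such that, for large $N$, all $k$ and all $i\in\mathcal G_k$,
$${\rm E}(\hat\theta_i-\theta_i)^2\le C\left\{\frac1{n_k}+\frac1{(1+h_Nn_k)^2}+\frac{K+\Delta}N\right\}.$$

Part (c) gives $L^2$ consistency in every group with $h_Nn_k\to\infty$ and $n_k\to\infty$, however small the other groups are. Under *A3*, this is the conclusion of Theorem 2 of SZJ. Apart from the last sentence of (b), parts (a) and (b) require no bound on the coefficients or covariates, and $p$ may grow.

Under *A2* we have $\lambda\asymp n_*$ (Lemma 2). So for the ordinary MLE with $K/N\to0$,
$$\sup_{\beta,\alpha}{\rm E}({\rm ASE})\asymp\frac{\sigma^2K}N\Big(1+\log\frac{n_{\rm g}}{n_*}\Big),$$
where $n_{\rm g}$ is the geometric mean of the group sizes. The least squares rate is attained exactly when $n_{\rm g}=O(n_*)$. The floor $h_N=1/\lambda$ removes the logarithm, because it makes $\Delta\le K\log2$.

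### 4.3 Maximum risk of pseudo EBLUPs

We now take $h_N=0$ and find the leading constant. For $s,h\ge0$, define
$$F_s(h)=N\log\Big\{N-\Gamma(h)+\frac s{1+h\lambda}\Big\}+\ell(h), \tag{5}$$
$$\rho_s(h)=\frac s{1+h\lambda}\Big\{1-\frac{\Gamma(h)}N\Big\}+\frac{\Gamma(h)^2}N, \tag{6}$$
and, with $u\vee v=\max(u,v)$,
$$\Psi=K\vee\sup\{\rho_s(h):\ s\ge0,\ h\text{ minimizes }F_s\text{ on }[0,\infty)\}. \tag{7}$$
The number $\Psi$ depends only on $n_1,\dots,n_K$ and $\lambda$. Computing it involves only the two scalar variables $s$ and $h$.

*A4.* $K\to\infty$, $p=o(K)$, $\limsup K/N<1$ and $\Delta=O(N)$.

The last requirement holds automatically under *A2*.

**Theorem 3.** Let $h_N=0$. Under *A4*, we have $\Psi\asymp K+\Delta$ and
$$\sup_{\beta,\alpha}{\rm E}|\hat\theta-\theta|^2=\sigma^2\Psi\{1+o(1)\}.$$

The functions $F_s$ and $\sigma^2\rho_s$ approximate the likelihood criterion and the loss for a signal of squared length $\sigma^2s$ in the direction associated with $\lambda$. The theorem says that no other signal is worse. The main difficulty is that the likelihood may have several modes, so that $\hat h$ need not concentrate.

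Two cases with $p=0$ have closed forms (Section S.5). In a balanced design, $\Psi=K$. Suppose instead that all groups have size one or two, with at least two singletons and a nonvanishing proportion of pairs. Then $\Psi=N$, so the pseudo EBLUP has asymptotically the same maximum risk as the raw data $y$.

Call $\hat\theta$ *asymptotically minimax* if $\mathcal R/(\sigma^2r)\to1$. Under normal errors, this is the usual meaning.

**Corollary 1.** Let $h_N=0$, and assume *A4* and $\lambda\to\infty$.

(a) If the $k$th largest group size is at most $\{1+o(1)\}\lambda K/k$, uniformly in $k$, then $\hat\theta$ is asymptotically minimax.

(b) If $\limsup K^{-1}\sum_k\lambda/n_k<1/2$, then $\liminf\mathcal R/(\sigma^2r)>1$.

(c) In particular, let $p=0$ and $n_k=\lceil\nu(K/k)^a\rceil$, with $a\ge0$ fixed and $\nu,K\to\infty$. Then $\hat\theta$ is asymptotically minimax if and only if $a\le1$.

The constant $1/2$ in (b) parallels the classical trace conditions for Stein-type rules [e.g., Tan 2015, (4) and (11)]. The boundary $a=1$ in (c) is Zipf's law.

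## 5 Measure of uncertainty

The proof of Theorem 3 also justifies an estimator of the realized ASE that remains valid with singletons. It is the $C_L$ statistic of Mallows (1973), studied for ridge regression by Li (1986), evaluated at $\hat h$. Let $\hat\sigma^2=|y-Py|^2/(N-r)$ and
$$\widehat{\rm ASE}=N^{-1}\big[\,|\hat\theta-Py|^2+\hat\sigma^2\{2\Gamma(\hat h)-K\}\big].$$

**Corollary 2.** Under the conditions of Theorem 3, $\sup_{\beta,\alpha}{\rm E}|\widehat{\rm ASE}-{\rm ASE}|=o(\Psi/N)$.

When $\Delta=O(K)$, the error is $o(K/N)$. Comparing $\widehat{\rm ASE}$ with $\hat\sigma^2r/N$ then shows, to first order, whether pseudo MMP has improved on least squares for the data at hand.

## 6 Discussion and concluding remarks

Under *A2* and *A3*, Lemma 1 gives ${\rm E}|\hat\theta-Py|^2=o(K)$ for every $\alpha$. In that regime the pseudo EBLUP is therefore equivalent to least squares to first order. Any first-order gain or loss must occur outside it.

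The proofs of Theorem 2(a) and Theorem 3 use only the fact that the $n_k$ are the eigenvalues of $Z'Z$. With that reading, both results hold for any $N\times K$ matrix $Z$ of rank $K$. They thus cover ridge regression tuned by marginal likelihood.

Theorem 3 is a first-order result, so it does not establish exact dominance over least squares for finite $K$. It also excludes $K/N\to1$, where we have only the bounds of Theorem 2(a). These two questions remain open.

## Supplementary Materials

Throughout, $C$ denotes a constant whose value may change from line to line.

### S.1 Preliminary results

We use the standard spectral form of the likelihood (e.g., Crainiceanu and Ruppert 2004). Put $m=r-p-1$. Let $\lambda=\lambda_1\le\dots\le\lambda_m$ be the positive eigenvalues of $(I-P_X)ZZ'(I-P_X)$, with orthonormal eigenvectors $v_j$. These vectors span the range of $P-P_X$, and $v_i'ZZ'v_j=\lambda_j1_{(i=j)}$. Define
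$$z_j=v_j'y,\qquad \mu_j=v_j'\theta,\qquad e_j=v_j'\epsilon,\qquad B_j=(1+h\lambda_j)^{-1},$$
$$W=|(I-P)\epsilon|^2,\qquad T(h)=\sum_jB_jz_j^2 .$$
As $\alpha$ varies, $\mu=(\mu_j)$ ranges over $\mathbb R^m$.

Let the columns of $A$ be a basis of the orthogonal complement of the column space of $X$. A standard identity (Searle, Casella and McCulloch 1992, Appendix M) is
$$\Pi_h\equiv H^{-1}-H^{-1}X(X'H^{-1}X)^{-1}X'H^{-1}=A(A'HA)^{-1}A'.$$
It gives $\Pi_h=I-P+\sum_jB_jv_jv_j'$. Also, $y-\hat\theta=\Pi_{\hat h}y$ and $\hat\alpha=\hat hZ'\Pi_{\hat h}y$. After profiling out $\beta$ and $R$, we see that $\hat h$ minimizes
$$f(h)=N\log\{W+T(h)\}+\ell(h)$$
over $h\ge h_N$. A minimizer exists when $W>0$. At $h=\hat h$,
$$\hat\theta=Py-\sum_jB_jz_jv_j,\qquad \hat R=\frac{W+T(\hat h)}N, \tag{S1}$$
$$\sum_k\hat\alpha_k=0,\qquad|\hat\alpha|^2=\hat h\sum_jB_j(1-B_j)z_j^2. \tag{S2}$$
Differentiation gives $hf'(h)=\Gamma(h)-N\sum_jB_j(1-B_j)z_j^2/\{W+T(h)\}$. Hence, at $h=\hat h$,
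$$\sum_jB_j(1-B_j)z_j^2\le\hat R\,\Gamma(\hat h),\quad\text{with equality unless }\hat h=h_N>0. \tag{S3}$$

Next, $g'(u)=(1-K/u)\,d/(d+u)$. Integrating from $K/\delta$ shows that, for $0<\delta<1$,
$$g(u)\le x\quad\Longrightarrow\quad u\le(d+K/\delta)\exp\Big\{\frac x{(1-\delta)d}\Big\}-d. \tag{S4}$$
Thus $\omega=O(K+\Delta)$ if $\limsup K/N<1$ and $\Delta=O(N)$. Likewise, $\omega\le\{1+o(1)\}\Delta$ if $K=o(\Delta)$ and $\Delta=o(N)$.

**Lemma 1.** For every data vector,
$$T(\hat h)\le\frac{\omega W}d,\qquad|\hat\theta-Py|^2\le\frac{T(\hat h)}{1+\hat h\lambda}.$$
Consequently, the upper bound in Theorem 2(a) holds.

*Proof.* The case $W=0$ is trivial, so let $W>0$. For $t>h\ge h_N$, put $q=(1+h\lambda)/(1+t\lambda)$ and $\phi_k(h)=(h+1/\lambda)/(h+1/n_k)$. Then
$$q\,\frac{1+tn_k}{1+hn_k}=\frac{\phi_k(h)}{\phi_k(t)}\le1\vee\phi_k(h_N).$$
The inequality holds because $\phi_k$ is nonincreasing and at least one when $n_k\ge\lambda$, and increasing otherwise. Summing the logarithms gives
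$$\ell(t)-\ell(h)\le K\log(1/q)+\Delta. \tag{S5}$$
We also have $T(t)\le qT(h)$, since $\lambda_j\ge\lambda$.

Let $u=dT(\hat h)/W$. If $u>K$, take $h=\hat h$ and choose $t$ so that $q=K/u$. Then $f(\hat h)\le f(t)$ implies
$$N\log\frac{d+u}{d+K}\le K\log\frac uK+\Delta,$$
that is, $g(u)\le\Delta$. So $u\le\omega$ in all cases.

The second inequality follows from (S1) and $B_j\le B_1$. The risk bound follows from Minkowski's inequality, because ${\rm E}|P\epsilon|^2=\sigma^2r$ and ${\rm E}W\le\sigma^2d$. ∎

**Lemma 2.** Let $n_{(1)}\le\dots\le n_{(K)}$ be the ordered group sizes.

(a) For all $h$, $|\sum_jB_j-\{K-\Gamma(h)\}|\le p+1$. If $K\ge p+2$, then $\lambda\le n_{(p+2)}$.

(b) Under *A2*, there is $c>0$ such that $cn_*\le\lambda\le n_*K/(K-1)$ for large $N$. If $p=0$, one may take $c=1$. In particular, $\Delta\le K\log(N/K)+CK$.

*Proof.* (a) The eigenvalues $\kappa_1\le\dots\le\kappa_K$ of $Z'(I-P_X)Z$ are the $\lambda_j$ together with $K-m\le p+1$ zeros. The matrix $Z'P_XZ$ is nonnegative definite with rank at most $p+1$. By Weyl's inequalities, $\kappa_k\le n_{(k)}\le\kappa_{k+p+1}$ whenever the indices are in range. This gives the bound on $\lambda$. It also gives $0\le\Gamma(h)-\sum_j(1-B_j)\le p+1$, from which the first claim follows.

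(b) Since $S$ is nonsingular, the null space of $Z'(I-P_X)Z$ is spanned by $1_K$. Let $a\perp1_K$, $t_0\in\mathbb R$ and $t\in\mathbb R^p$. Using $n_*K\le N$ and *A2*,
$$\begin{aligned}n_*|a|^2\le n_*|a-t_01_K|^2&\le2\sum_kn_k(a_k-t_0-\bar x_k't)^2+CN|t|^2\\&\le C\Big\{\sum_kn_k(a_k-t_0-\bar x_k't)^2+t'St\Big\}\\&=C|Za-t_01_N-X_1t|^2 .\end{aligned}$$
Minimizing over $(t_0,t)$ gives $\lambda\ge n_*/C$. If $p=0$, then $\lambda=\kappa_2\ge n_*$.

For the upper bound, let $a$ be the indicator vector of a smallest group minus $K^{-1}1_K$. Then $|a|^2=1-1/K$ and $|(I-P_X)Za|^2\le n_*$. Finally, $\Delta\le\sum_k\log_+(n_k/\lambda)\le\sum_k\log n_k+CK$, and Jensen's inequality applies. ∎

**Lemma 3.** Suppose that $r/N\to0$ and $\Delta/r\to\infty$. Let $\mu=(\mu_1,0,\dots,0)'$ with $\mu_1^2/\Delta\to a^2\in(0,\sigma^2)$. Then $\hat h\lambda=o_{\rm P}(1)$ and $|\hat\theta-\theta|^2\ge\{a^2+o_{\rm P}(1)\}\Delta$.

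*Proof.* Since $\Delta\le K\log\{1+1/(h_N\lambda)\}$, we have $h_N\lambda\to0$. Fix $\delta\in(0,1)$. For large $N$ and all $t\ge\delta/\lambda$,
$$\frac{1+tn_k}{1+h_Nn_k}\ge1\vee\frac{\delta\,\phi_k(h_N)}2 .$$
Hence $\ell(t)-\ell(h_N)\ge\Delta-K\log(2/\delta)$.

Also, $W/N\to\sigma^2$ in probability, and $T(h_N)\le\sum_jz_j^2=\{a^2+o_{\rm P}(1)\}\Delta$. Therefore, uniformly in $t\ge\delta/\lambda$,
$$f(t)-f(h_N)\ge\ell(t)-\ell(h_N)-\frac{NT(h_N)}W\ge\Big\{1-\frac{a^2}{\sigma^2}+o_{\rm P}(1)\Big\}\Delta. \tag{S6}$$
So $\hat h\lambda<\delta$ with probability tending to one. It follows that $v_1'(\hat\theta-\theta)=e_1-B_1z_1=-\mu_1\{1+o_{\rm P}(1)\}$. ∎

### S.2 Proof of Theorem 1

*Part (b).* By Lemma 2(b), $\Delta=o(N)$. Lemma 1 and (S4) then give $\mathcal R=O(K+\Delta)$. Centering $\hat\theta-\theta$ within groups gives $(\hat b-b)'S(\hat b-b)\le|\hat\theta-\theta|^2$, which proves the first claim.

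For the second, $0\le\hat R-W/N\le\omega W/(dN)$, and the last term has mean at most $\sigma^2\omega/N\to0$. Moreover, $W/N=(|\epsilon|^2-|P\epsilon|^2)/N\to\sigma^2$ in $L^1$.

*Part (a).* Since $L\ge1$ for large $N$, *A3′* implies $K^{-1}\sum_kn_k^{-1}\to0$. Hence $K/N\to0$, and (ii) and (iii) follow from (b). Also, $\Gamma(\delta)/K\to1$ for every $\delta>0$, and $KL\le K+K\log(1+N/K)=o(N)$.

The vectors $Z'v_j/\sqrt{\lambda_j}$ are orthonormal, so $\sum_j\mu_j^2/\lambda_j\le|\alpha|^2$. Thus $T(1)\le2|\alpha|^2+2|P\epsilon|^2=O_{\rm P}(K)$. If $\hat h\ge1$, then $T(\hat h)\le T(1)$. Otherwise, $f(\hat h)\le f(1)$ gives $W+T(\hat h)\le\{W+T(1)\}e^{KL/N}$. In both cases $T(\hat h)=O_{\rm P}(KL)$, and so
$$|\hat\theta-\theta|^2=O_{\rm P}(KL). \tag{S7}$$

Let $u_k$ be the mean of $\hat\theta_i-\theta_i$ over $\mathcal G_k$, and let $U=K^{-1}\sum_ku_k^2$. By (2),
$$u_k=\hat b_0-b_0+\bar x_k'(\hat b-b)+\hat\alpha_k-\alpha_k, \tag{S8}$$
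$$u_k=\frac{\hat hn_k\bar\epsilon_k+\hat b_0-b_0+\bar x_k'(\hat b-b)-\alpha_k}{1+\hat hn_k}. \tag{S9}$$
Averaging (S8) over $k$ and using (S2) gives
$$|\hat b_0-b_0-\bar\alpha|\le\sqrt U+o_{\rm P}(1). \tag{S10}$$

By *A3′*, there are constants $c_N\to\infty$ such that only $o(K)$ groups have $n_k<c_NL$. For these groups, (S9) and (S10) give $u_k^2\le C\{\bar\epsilon_k^2+1+U+o_{\rm P}(1)\}$, uniformly in $k$. Over the other groups, the sum of the $u_k^2$ is at most $|\hat\theta-\theta|^2/(c_NL)$, which is $o_{\rm P}(K)$ by (S7). Therefore $U\le o_{\rm P}(1)+o(1)U$, and so $U=o_{\rm P}(1)$.

Now (S10) gives (i). Then (S8) gives $K^{-1}\sum_k(\hat\alpha_k-\alpha_k+\bar\alpha)^2=o_{\rm P}(1)$. By (S2) and (S3),
$$\frac{G_K}{\sigma^2}+o_{\rm P}(1)=\frac{|\hat\alpha|^2}{K\hat R}\le\hat h\,\frac{\Gamma(\hat h)}K\le\hat h .$$
Fix $\delta>0$. If $\hat h>\delta>h_N$, the first inequality is an equality, and $\Gamma(\hat h)/K\ge\Gamma(\delta)/K\to1$. Hence $\hat h\le\delta\vee\{G_K/\sigma^2+o_{\rm P}(1)\}$. Since $\delta$ is arbitrary, (iv) follows.

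*Part (c).* There is $\eta\in(0,1/3)$ such that, along a subsequence, at least $\eta K$ groups have $n_k\le L/\eta$. Choose $\min(\lceil\eta K\rceil,\lfloor K/2\rfloor)$ of them. Set $\alpha_k=\sigma\sqrt\eta/2$ on the chosen groups and $\alpha_k=0$ elsewhere. Then $G_K\ge\sigma^2\eta^2/8$ and $|Z\alpha|^2\le\sigma^2KL/4$.

Since $L\to\infty$, we have $K/N\to0$, so $W/N\to\sigma^2$ in probability. Thus
$$\frac{NT(h_N)}W\le\frac NW\big(2|Z\alpha|^2+2|P\epsilon|^2\big)\le\{1/2+o_{\rm P}(1)\}KL .$$
For fixed $\delta\in(0,1)$ and all $t\ge\delta$, we have $\ell(t)-\ell(h_N)\ge K(L-1)-K\log(1/\delta)$. The first inequality in (S6) now shows that $\hat h<\delta$ with probability tending to one. ∎

### S.3 Proof of Theorem 2

*Part (a).* Only the lower bound remains. Fix the design and $\epsilon$, and let $\mu_1\to\infty$. By Lemma 1, $z_1^2/(1+\hat h\lambda)\le T(\hat h)\le\omega W/d$. Hence $\hat h\to\infty$ and $|\hat\theta-Py|\to0$. Fatou's lemma gives $\mathcal R\ge{\rm E}|P\epsilon|^2=\sigma^2r$.

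*Part (b).* If $r/N\to0$ and $\Delta/r\to\infty$, then Lemma 3 with $a\uparrow\sigma$ gives $\liminf\mathcal R/(\sigma^2\Delta)\ge1$. Combining this with (a) along subsequences, we obtain
$$\liminf\mathcal R/(r+\Delta)>0\quad\text{whenever }r/N\to0 .$$
Since $\mathcal R/N\to0$ forces $r/N\to0$, the stated condition is necessary. Its sufficiency, and the two matching upper bounds, follow from (a) and (S4). The last assertion follows from Lemma 2(b).

*Part (c).* The likelihood equation for $b_0$ gives
$$\hat b_0-b_0=\sum_kw_k\{\alpha_k+\bar\epsilon_k-\bar x_k'(\hat b-b)\},\qquad w_k\propto\frac{n_k}{1+\hat hn_k},\quad\sum_kw_k=1 .$$
List the observations in order of increasing group size. Then $\sum_kw_k\bar\epsilon_k$ is an average of the $\epsilon_i$ with nonincreasing weights. It is therefore a convex combination of the running means $n^{-1}\sum_{i\le n}\epsilon_i$.

These means form a reversed martingale. By Doob's inequality, their largest absolute value has second moment at most $4\sigma^2$. Together with *A1* and Theorem 1(b), this gives ${\rm E}(\hat b_0-b_0)^2=O(1)$. The result follows from $\hat\theta_i-\theta_i=(x_i-\bar x_k)'(\hat b-b)+u_k$, (S9) and Theorem 1(b). ∎

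### S.4 Proof of Theorem 3

By rescaling, assume $\sigma=1$. Put $D=K+\Delta$. Choose $c_0\in(0,1)$ such that $d\ge c_0N$ and $D\le N/c_0$ for large $N$. All statements in probability in this section hold uniformly in $(\beta,\alpha)$. Define
$$M(h)=\sum_jB_j\mu_j^2,\qquad T_0(h)=\sum_jB_je_j^2 .$$

**Lemma 4.** We have $W/d\to1$ and $|P\epsilon|^2/K\to1$ in $L^1$. Moreover,
$$\sup_{h\ge0}\frac{|T(h)-M(h)-K+\Gamma(h)|}{K+M(h)}=o_{\rm P}(1),\qquad\sup_{h\ge0}|T_0(h)-K+\Gamma(h)|=o_{\rm P}(K).$$

*Proof.* Let $Q$ be symmetric, with $0\le Q\le I$ and ${\rm tr}\,Q\le n$. The off-diagonal part of $\epsilon'Q\epsilon$ has mean zero and variance at most $2n$. In the diagonal part, truncate $\epsilon_i^2$ at $n^{1/4}$. This gives
$${\rm E}|\epsilon'Q\epsilon-{\rm tr}\,Q|\le\sqrt{2n}+n^{3/4}+2n\,{\rm E}(\epsilon_1^2-n^{1/4})_+\equiv n\zeta(n),$$
where $\zeta(n)\to0$. The first two claims follow. So does the bound ${\rm E}|T(h)-{\rm E}T(h)|\le2\sqrt{M(h)}+K\zeta(K)$.

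We now use monotone bracketing, as in the Glivenko–Cantelli theorem. The function $\bar T(h)=K+{\rm E}T(h)$ is continuous and decreases to $K$. Given $\delta>0$, choose $\infty=t_0>t_1>\dots>t_J=0$ such that $\bar T(t_i)=(1+\delta)^iK$ for $i<J$ and $\bar T(0)\le(1+\delta)^JK$. Then
$$\sum_{i=1}^J{\rm E}\left|\frac{K+T(t_i)}{\bar T(t_i)}-1\right|\le\{2K^{-1/2}+\zeta(K)\}\sum_{i\ge0}(1+\delta)^{-i/2}\to0 .$$
Both $K+T$ and $\bar T$ are monotone, so $\sup_h|\{K+T(h)\}/\bar T(h)-1|\le\delta+o_{\rm P}(1)$.

Since $\delta$ is arbitrary and ${\rm E}T(h)=M(h)+\sum_jB_j$, the third claim follows from Lemma 2(a). The fourth is its special case $\mu=0$. ∎

The next lemma is deterministic. It compares approximate minimizers without assuming that they are close to each other. Write
$$\gamma(h)=\frac{h\lambda}{1+h\lambda},\qquad\pi(h)=\frac{\Gamma(h)}N,\qquad V(h)=\sum_k\Big(\frac{hn_k}{1+hn_k}\Big)^2 .$$
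We have $h\ell'=\Gamma$ and $h\Gamma'=\Gamma-V$. So, with $M=s/(1+h\lambda)$,
$$hF_s'(h)=\frac{NV-\Gamma^2-NM(\gamma-\pi)}{N-\Gamma+M}. \tag{S11}$$
By the Cauchy–Schwarz inequality, $NV-\Gamma^2\ge\Gamma^2d/K\ge c_0N^2\pi^2$. Note also that $\rho_s(h)=(1-\pi)M+\pi\Gamma\le M\vee K$.

**Lemma 5.** Given $C_0\ge1$ and $\delta\in(0,1/2)$, there is $\xi=\xi(c_0,C_0,\delta)>0$ with the following property. Let $s\ge0$ and $\tilde s=(1-\delta)s$. Suppose that $h_1,h_2\ge0$ satisfy $M_i\equiv s/(1+h_i\lambda)\le C_0D$ for $i=1,2$, and
$$F_s(h_1)\le F_s(h)+\xi D\quad\text{for all }h>h_1, \tag{S12}$$
$$F_{\tilde s}(h_2)\le F_{\tilde s}(h)+\xi\Big(D+\frac s{1+h\lambda}\Big)\quad\text{for all }h\ge0. \tag{S13}$$
Then $\rho_s(h_1)\le\{K\vee\rho_{\tilde s}(h_2)\}+5C_0\delta D$.

*Proof.* Write $\gamma_i,\pi_i,\Gamma_i$ for the values at $h_i$. Put $C_1=2C_0/c_0$ and $c=c_0\delta^2/(16C_1)$, so that $c<\delta$. We first show that, if $\xi$ is small enough,
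$$\pi_2\le\delta\qquad\text{or}\qquad\gamma_2-\pi_2\ge c. \tag{S14}$$
Suppose that both fail, and let $h\in[(1-c)h_2,h_2]$. By concavity, $\pi(h)\ge(1-c)\pi_2\ge\delta/2$. Hence $\gamma(h)-\pi(h)\le2c$. Also, $s/(1+h\lambda)\le2M_2\le C_1N$. By (S11),
$$hF_{\tilde s}'(h)\ge N\,\frac{c_0\delta^2/4-2cC_1}{1+C_1}=\frac{c_0\delta^2N}{8(1+C_1)} .$$
Thus $F_{\tilde s}(h_2)-F_{\tilde s}((1-c)h_2)\ge cc_0\delta^2N/\{8(1+C_1)\}$. For small $\xi$ this contradicts (S13), which proves (S14).

If $M_1\le K\vee\delta D$, the conclusion follows from $\rho_s(h_1)\le M_1\vee K$. So assume $M_1>K\vee\delta D$. Since $\rho_s(h_2)-\rho_{\tilde s}(h_2)\le\delta M_2$, it suffices to prove
$$\rho_s(h_1)\le\rho_s(h_2)+4\delta M_1. \tag{S15}$$
Direct calculation gives
$$\rho_s(h_2)-\rho_s(h_1)=(M_2-M_1)(1-\pi_2)+(\pi_1-\pi_2)(M_1-\Gamma_1-\Gamma_2). \tag{S16}$$
Here $|M_1-\Gamma_1-\Gamma_2|\le M_1$, because $\Gamma_i\le K<M_1$.

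When $h_2>0$, put $\tau=1-h_1/h_2$. Then
$$M_2=M_1(1-\tau\gamma_2),\qquad|\pi_2-\pi_1|\le|\tau|\,\pi_2(1-\pi_1). \tag{S17}$$
To verify the inequality, write
$$\Gamma_2-\Gamma_1=\tau\sum_k\frac{h_2n_k}{1+h_2n_k}\cdot\frac1{1+h_1n_k}.$$
The two factors are oppositely ordered in $n_k$. By Chebyshev's sum inequality, the sum is at most $\Gamma_2(1-\Gamma_1/K)\le\Gamma_2(1-\pi_1)$.

There are four cases.

*Case 1: $h_2\le h_1$ and $\pi_2\le\delta$.* Then $\rho_s(h_2)\ge(1-\delta)M_1$, while $\rho_s(h_1)\le M_1$. So (S15) holds.

*Case 2: $h_2\le h_1$ and $\pi_2>\delta$.* Then $\pi_2\le\pi_1$, and $\gamma_2\ge\pi_2$ by (S14). By (S16) and (S17),
$$\rho_s(h_2)-\rho_s(h_1)\ge M_1|\tau|\{\gamma_2(1-\pi_2)-\pi_2(1-\pi_1)\}\ge0 .$$

*Case 3: $h_2>h_1$ and $\tau\gamma_2\le2\delta$.* By (S14), also $\tau\pi_2\le2\delta$. Each term on the right of (S16) is then at most $2\delta M_1$ in absolute value, so (S15) holds.

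*Case 4: $h_2>h_1$ and $\tau\gamma_2>2\delta$.* We show that this cannot occur for small $\xi$. Here $\tau>2\delta$ and $\gamma_2>2\delta$, so $\gamma_2-\pi_2\ge c$ under either alternative in (S14). Let $x_i=M_i/(N-\Gamma_i)$. By (S17), $1-\pi_2\ge(1-\pi_1)(1-\tau\pi_2)$, and therefore
$$\frac{x_2}{x_1}\le\frac{1-\tau\gamma_2}{1-\tau\pi_2}\le1-\tau(\gamma_2-\pi_2)\le1-2\delta c .$$
Also, $\delta D/N\le x_1\le C_0/c_0^2$.

We have $F_s(h_i)-F_{\tilde s}(h_i)=N\varphi(x_i)$, where $\varphi(x)=\log[(1+x)/\{1+(1-\delta)x\}]$ satisfies $\varphi'(x)\ge\delta(1+x)^{-2}$. Adding (S12) at $h=h_2$ to (S13) at $h=h_1$ gives
$$(2+C_0)\xi D\ge N\{\varphi(x_1)-\varphi(x_2)\}\ge\frac{2c\delta^3D}{(1+C_0/c_0^2)^2}.$$
This is false for small $\xi$. ∎

We now prove the theorem in five steps.

*Step 1: bounds at the minimizers.* By Lemma 1, (S4) and Lemma 4, $M(\hat h)\le CD$ with probability tending to one.

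Next, let $h$ minimize $F_s$, and put $u=s/(1+h\lambda)$. If $u>K$, choose $t$ with $(1+h\lambda)/(1+t\lambda)=K/u$. Then $F_s(h)\le F_s(t)$ and (S5) give
$$N\log\frac{d+u}{N+K}\le K\log\frac uK+\Delta,$$
so $g(u)\le\Delta+K$. By (S4),
$$s/(1+h\lambda)\le CD\quad\text{whenever }h\text{ minimizes }F_s. \tag{S18}$$
In particular, $\Psi=O(D)$. These bounds allow Lemma 5 to be applied below with a constant $C_0$ that does not depend on $\delta$.

*Step 2: the loss and the likelihood.* By (S1) and the identity $2\sum_jB_je_jz_j=T-M+T_0$,
$$|\hat\theta-\theta|^2=|P\epsilon|^2-\{T(\hat h)-M(\hat h)+T_0(\hat h)\}+|\hat\theta-Py|^2. \tag{S19}$$
Since $h_N=0$, (S3) is an equality, which gives $|\hat\theta-Py|^2=T(\hat h)-\hat R\,\Gamma(\hat h)$. Therefore
$$|\hat\theta-\theta|^2=M(\hat h)+|P\epsilon|^2-T_0(\hat h)-\hat R\,\Gamma(\hat h).$$
Substituting $\hat R$ from (S1), and using Lemma 4 and Step 1, we obtain
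$$|\hat\theta-\theta|^2=M(\hat h)\{1-\pi(\hat h)\}+\Gamma(\hat h)^2/N+o_{\rm P}(D). \tag{S20}$$
Lemma 1 also gives
$$|\hat\theta-\theta|^2+|\hat\theta-Py|^2\le CD\,\big(|P\epsilon|^2/K+W/d\big). \tag{S21}$$
The last factor does not depend on $(\beta,\alpha)$, and it is uniformly integrable by Lemma 4.

Let $F(h)=N\log\{N-\Gamma(h)+M(h)\}+\ell(h)$. Then
$$f(h)-N\log\frac Wd-F(h)=N\log\left[1+\frac{dT(h)/W-\{K-\Gamma(h)+M(h)\}}{N-\Gamma(h)+M(h)}\right].$$
By Lemma 4, the numerator is $o_{\rm P}(1)\{K+M(h)\}$, uniformly in $h$. The denominator is at least $c_0N+M(h)$. Since $\hat h$ minimizes $f$, it follows that, uniformly in $h\ge0$,
$$F(\hat h)\le F(h)+o_{\rm P}(1)\{D+M(h)\}. \tag{S22}$$

*Step 3: upper bound.* Fix $\delta\in(0,1/2)$. Take $h_1=\hat h$ and $s=(1+\hat h\lambda)M(\hat h)$, so that $F(\hat h)=F_s(\hat h)$. For $h>\hat h$ we have $M(h)\le s/(1+h\lambda)\le M(\hat h)$, because $\lambda_j\ge\lambda$. Hence $F(h)\le F_s(h)$ for such $h$. By (S22), condition (S12) holds with probability tending to one.

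Let $h_2$ minimize $F_{\tilde s}$. Then (S13) holds, and $K\vee\rho_{\tilde s}(h_2)\le\Psi$. Lemma 5 and (S20) give
$$|\hat\theta-\theta|^2\le\Psi+5C_0\delta D+o_{\rm P}(D).$$
By (S21), we may take expectations. Since $\delta$ is arbitrary, $\mathcal R\le\Psi+o(D)$.

*Step 4: lower bound.* Fix $\delta\in(0,1/2)$. If $\Psi\le K+7C_0\delta D$, then $\mathcal R\ge K\ge\Psi-7C_0\delta D$ by Theorem 2(a).

Otherwise, choose $s$ and a minimizer $h_1$ of $F_s$ with $\rho_s(h_1)\ge\Psi-\delta D$. Then (S12) holds. Let the true signal be $\mu=(\sqrt{\tilde s},0,\dots,0)'$, so that $F=F_{\tilde s}$. By (S22), $h_2=\hat h$ satisfies (S13) with probability tending to one. Lemma 5 then gives
$$K\vee\rho_{\tilde s}(\hat h)\ge\Psi-6C_0\delta D>K .$$
By (S20), $|\hat\theta-\theta|^2\ge\Psi-6C_0\delta D+o_{\rm P}(D)$. Since $\delta$ is arbitrary, the two cases together give $\mathcal R\ge\Psi-o(D)$.

*Step 5: the order of $\Psi$.* Along a subsequence with $\Delta=O(K)$, we have $\mathcal R\ge K\asymp D$. Along one with $\Delta/K\to\infty$, *A4* forces $r/N\to0$, and Lemma 3 gives $\liminf\mathcal R/D\ge1$. Hence $\liminf\mathcal R/D>0$. Since $\mathcal R=\Psi+o(D)$ and $\Psi=O(D)$, the theorem follows. ∎

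### S.5 Proofs of the corollaries and the closed forms

Let $h$ minimize $F_s$, and put $M=s/(1+h\lambda)$. If $h>0$, then (S11) gives
$$M(\gamma-\pi)=V-\Gamma^2/N. \tag{S23}$$
Also, $F_s'(0)=Ns(1-\lambda)/(N+s)$. So if $\lambda>1$, then $h=0$ is possible only for $s=0$, in which case $\rho_s(h)=0$.

**Proof of Corollary 1.** By Lemma 2(a), $N\ge(K-p-1)\lambda$, so $K/N\to0$. Also, $r\sim K$. For a minimizer $h>0$, put $t=1/(h\lambda)$. Then $\gamma=1/(1+t)$ and $V=\sum_k(1+t\lambda/n_k)^{-2}$.

(a) For every $\eta>0$ and large $N$,
$$V\le K\int_0^1\Big(1+\frac{tu}{1+\eta}\Big)^{-2}du=\frac K{1+t/(1+\eta)}\le(1+\eta)K\gamma .$$
Since $\pi\le\min(h,K/N)$ and $\gamma\ge\min(h\lambda,1)/2$, we have $\sup_{h>0}\pi/\gamma\to0$. By (S23), $M\le\{1+\eta+o(1)\}K$, uniformly in $s$. As $\rho_s(h)\le M\vee K$, it follows that $\Psi\sim K$.

(b) It suffices to consider subsequences with $\Delta=O(K)$, since $\Psi\asymp K+\Delta$. Fix $\eta\in(0,1/2)$ such that $K^{-1}\sum_k\lambda/n_k\le1/2-\eta$ for large $N$. Take $s=s_0K$ for a constant $s_0$. By (S18), $s_0$ can be chosen so large that every minimizer has $t\le\eta$. Jensen's inequality gives
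$$\frac V{K\gamma}\ge\frac{1+t}{\{1+t(1/2-\eta)\}^2}\ge\frac{1+t}{1+t-\eta t}\ge1+\frac{\eta t}2 .$$
By (S23), $M/K\ge1+\eta t/2-o(1)$. Since $M\le s_0Kt$, this forces $t\ge1/s_0-o(1)$. Finally, $\rho_s(h)\ge(1-K/N)M$, so $\liminf\Psi/K\ge1+\eta/(2s_0)$.

(c) By Lemma 2(b), $\lambda\sim\nu$. Then $\Delta=O(K)$ and $K/N\to0$, so *A4* holds. If $a\le1$, part (a) applies. If $a>1$, then $K^{-1}\sum_k\lambda/n_k\to1/(1+a)<1/2$, and part (b) applies. ∎

**Proof of Corollary 2.** Take $\sigma=1$. By (S19), Lemma 4 and Step 1,
$$|\hat\theta-\theta|^2-|\hat\theta-Py|^2=2\Gamma(\hat h)-K+o_{\rm P}(D).$$
By (S21), the remainder is also $o(D)$ in $L^1$, uniformly in $(\beta,\alpha)$. The result follows because $|2\Gamma(\hat h)-K|\le K$, $\hat\sigma^2\to1$ in $L^1$, and $D\asymp\Psi$. ∎

**The closed forms.** Let $p=0$. If all $n_k=n\ge2$, then $\lambda=n$, $\Gamma=K\gamma$ and $V=K\gamma^2$. So (S23) gives $M=K\gamma\le K$, and $\Psi=K$.

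Now let there be $K_1\ge2$ singletons and $K_2\ge1$ pairs, so that $\lambda=1$. Put $x=1/(1-\gamma^2)\ge1$. Then
$$F_s=N\log(K_1+s+2K_2x)-K_2\log x,$$
which is minimized at $x=1\vee\{(K_1+s)/(2K)\}$. For $s\le N$, the minimizer is $h=0$, and $\rho_s(0)=s$. For $s>N$,
$$M=s(1-\gamma)=\frac{2K}{1+\gamma}-K_1(1-\gamma).$$
This expression is convex in $\gamma$, with values $N$ at $\gamma=0$ and $K$ at $\gamma=1$. Thus $\rho_s(h)\le N$ at every minimizer, with equality at $s=N$. Hence $\Psi=N$. ∎
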